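# Tuning the Explainer: A Sharp Analysis of the Bandwidth of LIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction by fitting a linear model in a neighborhood whose size is set by a bandwidth. A poor bandwidth is known to erase features from the explanation. We ask whether a good bandwidth has to exist. For every bounded model of $d$ independent features, and for all but an arbitrarily small fraction of the predictions that differ from the average, we prove that some bandwidth lets the surrogate explain a variance of order $1/\log d$. Such a bandwidth can be found with $O(d\log^3 d)$ queries. The guarantee becomes $1/\log D$ for forests of depth $D$ and, without discretization, $1/(L\log w)$ for ReLU networks of depth $L$ and width $w$, in any dimension. All three rates are optimal, even among much larger families of explainers. The proof rests on a new dimension-free inequality for the Littlewood–Paley square function.

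## 1 Introduction

### 1.1 Interpretability and the bandwidth

A model-agnostic explanation method is meant to work whatever model it is given. LIME (Ribeiro et al., 2016) bases this hope on locality: a complicated model should have a visible linear trend in a suitable neighborhood of the instance to explain. The size of that neighborhood is left to the user, through a bandwidth $\nu$.

Garreau and von Luxburg (2020a) showed that this choice matters even for linear models, where a particular value of $\nu$ can remove an important feature from the explanation. They left open both the treatment of general models and the search for a principled choice of $\nu$. Their later work (2020b) computes the explanation of a general model at a given bandwidth. Such a formula does not tell us whether *any* bandwidth produces something other than a nearly empty explanation. That is the question we answer.

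### 1.2 Contributions

We measure an explanation by its *gain*, the amount by which it lowers LIME's own loss compared with the best constant.

1. **A good bandwidth exists.** For every model with values in $[0,1]$, at most instances whose prediction is not close to the average, Tabular LIME has a bandwidth with gain $\Omega(1/\log d)$. Forests and networks have dimension-free guarantees.
2. **The rates are optimal.** No product neighborhood and no additive surrogate can beat $1/\log d$ in the worst case. For ReLU networks, the worst-case gain of a linear explanation is **inversely proportional to the depth**.
3. **The bandwidth can be found efficiently**, by maximizing the estimated gain over a few random candidates. For forests of depth $D$, the explanation needs only $O(D^2\log^3D)$ features.
4. **Two natural simplifications fail.** Using one bandwidth for all instances, or using Euclidean weights, degrades the guarantee from logarithmic to polynomial in $d$.

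Section 2 fixes the setting. The results are stated in Section 3 and discussed in Section 4. Section 5 outlines the main argument, and complete proofs are in the supplementary material.

## 2 LIME: Outline and notation

### 2.1 Intuition

Let $f:\mathbb R^d\to[0,1]$ be a measurable model, for instance a class probability, and let $\xi$ be the instance to explain. LIME draws examples $x$, gives them weights $\pi(x)$, and regresses $f(x)$ on interpretable features $z_1,\dots,z_d$.

When $\nu$ is tiny, the weighted examples may all receive the same prediction, leaving nothing to fit. When $\nu$ is huge, the effects of the features may cancel. In between, the local average of $f$ travels from the prediction at $\xi$ to the global average. One hopes that a linear trend appears somewhere on the way. This can fail at a given instance, such as a center of symmetry of $f$. We show that it cannot fail at many instances.

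### 2.2 Implementation choices and notation

**Data.** After standardization, the instance $\xi$ and the examples $x$ are drawn from $\mathcal N(0,\mathrm I_d)$, the data model of Garreau and von Luxburg (2020a). We write $\mathbb Ef$ for the average prediction.

**Discretization and weights.** Each axis is cut into $p\ge2$ equiprobable bins, and a *cell* is a product of bins. In the *discretized variant*, which is the default of Tabular LIME, $z_j$ indicates whether $x_j$ lies in the bin of $\xi_j$, and
$$\pi(x)=\exp\big(-|\mathbf 1-z|^2/(2\nu^2)\big).$$
The coefficients then depend on $f$ only through its averages over cells. We write $\bar f(\xi)$ for the average over the cell of $\xi$. Our results for this variant hold for any product data distribution with equiprobable bins.

In the *continuous variant*, $z=x$ and
$$\pi(x)=\exp\big(-|x-\sqrt{1+\nu^2}\,\xi|^2/(2\nu^2)\big).$$
Here we set $\bar f=f$ and $p=1$. The factor $\sqrt{1+\nu^2}$ is our correction to the Euclidean weights. Section 4 shows why it is needed.

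**Neighborhood.** Let $Q=Q_{\xi,\delta}$ be the data distribution reweighted by $\pi$ and normalized. We index it by the *rate*
$$\delta=\frac{p}{p-1+e^{1/(2\nu^2)}}\quad\text{(discretized)},\qquad \delta=1-\frac1{\sqrt{1+\nu^2}}\quad\text{(continuous)},$$
which increases from $0$ to $1$ with $\nu$. Put $\rho=1-\delta$. In the discretized variant the coordinates are independent under $Q$. Each is drawn within the bin of $\xi_j$ with probability $\rho$, and without restriction otherwise. In the continuous variant, $Q=\mathcal N(\rho\xi,(1-\rho^2)\mathrm I_d)$.

**Interpretable model.** In the large-sample limit and without regularization, LIME returns the minimizer of $\mathbb E_Q(f-\beta_0-\beta^\top z)^2$. The *gain* of any surrogate $g$ is $\operatorname{Var}_Q(f)-\mathbb E_Q(f-g)^2$. Since the $z_j$ are independent under $Q$, the gain of LIME is
$$S(\xi,\delta)=\sum_{j=1}^d\operatorname{Var}_Q(z_j)\,\beta_j^2=R^2\cdot\operatorname{Var}_Q(f),$$
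where $R^2$ is the usual fidelity score. A lower bound $S\ge s$ therefore says three things: the coefficient vector is not small, $R^2\ge4s$, and the model really varies in the neighborhood. The score $R^2$ alone can be close to one in a neighborhood where the prediction hardly moves.

**Roughness.** We say that $f$ has *roughness at most* $K\ge2$ if
$$\mathbb E_\xi\big|\mathbb E_{Q_{\xi,\delta}}f-\bar f(\xi)\big|\le K\sqrt\delta\qquad\text{for all }\delta\in(0,1).\tag{2.1}$$
Only $\log K$ will matter, so crude bounds on $K$ suffice. In the discretized variant we also use the total influence $I(f)=\sum_j\mathbb E|\bar f(x)-\bar f(x^{(j)})|$, where $x^{(j)}$ is $x$ with feature $j$ redrawn.

Throughout, $c$ and $C$ are positive constants, absolute unless a dependence is indicated. We write $\operatorname{clip}(y,a,b)$ for the point of $[a,b]$ closest to $y$.

### 2.3 Related work

**Theory of LIME.** The closest works are Garreau and von Luxburg (2020a,b). In the discretized case, our Lemma 7.1 rewrites their formula for the coefficients. Agarwal et al. (2021) relate continuous LIME to smoothed gradients. Tan et al. (2023) accelerate convergence by sampling directly from $Q$, an idea we reuse. These results concern a given bandwidth.

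**Bandwidth selection.** Visani et al. (2020) tune $\nu$ to reach a target $R^2$, and Gaudel et al. (2022) study the tension between locality and fidelity. Amoukou and Brunel (2026) still list this tuning among the weaknesses of LIME. We know of no earlier guarantee of a non-trivial explanation for general models. Maximizing a normalized derivative over scales is a classical idea in computer vision (Lindeberg, 1998), and our rule is of this kind.

**Limits of explanations.** Bilodeau et al. (2024) and Günther et al. (2025) show that an explanation at one point may say little about a model from a rich class. They study what can be inferred from an explanation, whereas we study how well a surrogate can fit.

**Square functions.** Averaged over instances, our guarantee is an elementary spectral computation. It is close to the fact that random restrictions move Fourier weight to degree one (see Eldan et al., 2022). The difficulty is to cover most instances individually. Local comparisons between a function and its square function are classical for the area integral in fixed dimension (Burkholder and Gundy, 1972; Fefferman et al., 1982). Giannitsi and Lacey (2023) give localized bounds for indicator functions. LIME leads instead to the *vertical* square function (Stein, 1970), which uses a single point and can behave differently from the area integral (Auscher et al., 2012). We also need constants free of the dimension.

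## 3 Theoretical value of the best bandwidth

Our main result holds for both variants.

**Theorem 3.1 (A good bandwidth exists).** *Let $f:\mathbb R^d\to[0,1]$ have roughness at most $K$, and let $\gamma,\eta\in(0,1/2]$. Set*
$$a=\frac{\gamma^2\eta}{p},\qquad \delta_0=\Big(\frac{\gamma\eta}{4K}\Big)^2,\qquad s=\frac{c_0\,a^2}{\log(1/a)\,\log(1/\delta_0)},$$
*where $c_0>0$ is absolute. With probability at least $1-\eta$ over $\xi$, either $|\bar f(\xi)-\mathbb Ef|<\gamma$, or*
$$\sup_\delta S(\xi,\delta)\ \ge\ \frac1{\log(1/\delta_0)}\int_{\delta_0}^1S(\xi,\delta)\,\frac{d\delta}{\delta}\ \ge\ s.\tag{3.1}$$

In the first alternative, the constant $\mathbb Ef$ is already accurate at $\xi$. This alternative never occurs if $\bar f$ takes values in $\{0,1\}$ and both classes have probability at least $\gamma$.

By a *forest* we mean an average of any number of axis-parallel trees with values in $[0,1]$. By a *network* we mean a real-valued ReLU network with $L$ hidden layers of width at most $w$, followed by any monotone map into $[0,1]$, such as a sigmoid or a threshold. Its weights are unrestricted.

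**Corollary 3.2 (Three classes of models).** *Let $d,D,w\ge2$. Theorem 3.1 applies as follows, with $c=c(\gamma,\eta,p)>0$.*

| Models | Variant | $K$ | Guaranteed gain |
|---|---|---|---|
| All models of $d$ features | discretized | $d$ | $c/\log d$ |
| Forests of depth $D$ | discretized | $D$ | $c/\log D$ |
| Networks of depth $L$, width $w$ | continuous | $2(2w+1)^L$ | $c/(L\log w)$ |

These rates are not an artifact of LIME. Call $f$ *decisive* if $\mathbb Ef\in[1/3,2/3]$ and $f(\xi)\in\{0,1\}$ with probability at least $1-\eta$.

**Theorem 3.3 (The rates are optimal).** *Fix $\eta\in(0,1/2]$ and $p\ge2$.*

1. *For all large $d$, there is a decisive model, constant on cells, for which every additive surrogate $\sum_jg_j(x_j)$ has gain at most $C/(\eta^2\log d)$ under every product distribution $Q$. This model is a tree of depth $d$.*
2. *Let $L\ge2$ and $w\ge8$, with $L\log w$ large. In every dimension, there is a decisive network for which every affine surrogate has gain at most $C/(\eta^2L\log w)$ under every Gaussian $Q$ with covariance at most $\mathrm I_d$.*

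Applying the first part to $D$ of the features covers forests. Thus each line of the table is matched up to a constant.

## 4 Consequences of our main results

**Choosing the bandwidth.** Inequality (3.1) bounds an average, so a few random candidates will contain a good one. Let $\chi_0=1$, and let $\chi_j$ be $z_j$ standardized under $Q$. These functions are explicit and orthonormal.

> **Algorithm 1 (LIME with bandwidth selection).** Parameters $m,n,k$.
> 1. Draw $m$ independent rates with density proportional to $1/\delta$ on $[\delta_0,1]$.
> 2. For each rate, draw $n$ examples from $Q_{\xi,\delta}$. Let $\hat c_j$ be the empirical mean of $(f-\frac12)\chi_j$, for $0\le j\le d$.
> 3. Select the rate that maximizes $\sum_{j\ge1}\hat c_j^2$.
> 4. Return $\frac12+\hat c_0+\sum_j\hat c_j\chi_j$, summing over the $k$ indices $j\ge1$ with the largest $|\hat c_j|$.

**Proposition 4.1 (Guarantee for the selected bandwidth).** *In the setting of Theorem 3.1, take $m=\lceil\log(1/\eta)/(2s)\rceil$, $n=\lceil32m(d+1)/(s\eta)\rceil$ and $k=d$. With probability at least $1-4\eta$ over $\xi$ and the algorithm, either $|\bar f(\xi)-\mathbb Ef|<\gamma$, or the output has gain at least $s/5$ in the selected neighborhood. In the discretized variant, this remains true for any $k\ge128m^2I(f)^2/(\eta^2s)$.*

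For fixed $\gamma,\eta,p$, the algorithm makes $O(d\log^3K)$ queries. Forests of depth $D$ have $I(f)\le D$. Hence $O(D^2\log^3D)$ features suffice to reach the optimal rate, however many features and trees there are.

**One bandwidth per model is not enough.** Tuning $\nu$ once and reusing it loses a polynomial factor.

**Proposition 4.2 (Shared bandwidth).** *Let $p=4$ and let $m\ge2$ be a power of two. For all large $d$, there is a balanced classifier, constant on cells, such that every rate $\delta$ gives $S(\xi,\delta)\le3d^{-1/(2m+2)}$ on a fraction at least $1-1/m$ of the instances.*

**Choice of the weights.** Garreau and von Luxburg (2020a) use the weights $\exp(-|x-\xi|^2/(2\nu^2))$ as a smooth substitute for the default ones. In high dimension the two are very different.

**Proposition 4.3 (Euclidean weights).** *Let $p=4$ and $\eta\in(0,1/2]$. For all large $d$, there is a decisive model, constant on cells and of roughness at most $3$ in the discretized variant, with the following property. On a fraction at least $1-\eta$ of the instances, LIME with Euclidean weights has gain at most $C(\eta)/\sqrt d$ at every bandwidth, with or without discretization.*

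On the same model, Theorem 3.1 gives the default weights a constant gain. The reason is that both of our variants preserve the data distribution: if $\xi$ is a random instance and $x\sim Q_{\xi,\delta}$, then $x$ has the law of $\xi$. Euclidean weights shrink this law, and in high dimension the model can detect the change. Slack et al. (2020) use such detection in their attack on LIME. Here it works even though LIME samples from the exact data distribution.

**The cost of depth.** For the networks of Theorem 3.3, any admissible neighborhood with $\operatorname{Var}_Q(f)\ge v$ has $R^2\le C/(\eta^2vL\log w)$. Moving its center or changing its shape does not help. Corollary 3.2 shows that no network is worse than this in order of magnitude.

We end with the limitations of our results.

**Exceptional instances.** These cannot be avoided. If $f(x)$ is the fraction of bins that $x$ shares with a fixed point $\xi^*$, then $\beta_j=1/d$ at $\xi^*$, so $S(\xi^*,\delta)\le1/(4d)$ for all $\delta$. In particular, some assumption on the law of $\xi$ is necessary, and we treat only independent features.

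The factor $\eta^2$ in $s$ is also necessary. In the continuous variant, $f(x)=(1+\cos x_1)/2$ has roughness at most $2$ and
$$S(\xi,\delta)=\tfrac14(1-\rho^2)e^{-(1-\rho^2)}\sin^2(\rho\xi_1)\le\xi_1^2/4.$$
For $\eta\le1/4$, the event $|\xi_1|\le2\eta$ has probability greater than $\eta$. On it, $f(\xi)-\mathbb Ef\ge0.1$ and $S\le\eta^2$ at all bandwidths.

**What the gain does not say.** A good bandwidth need not display every important feature, and Theorem 3.3 rules out a constant gain in general. Our constants are not optimized and should not be used to set sample sizes.

## 5 Proof of Theorem 3.1

**Outline.** Write $\rho=e^{-t}$. The local average $\mathbb E_Qf$ equals $P_t\bar f(\xi)$, where $P_t$ is the noise semigroup on cells or the Ornstein–Uhlenbeck semigroup. The coefficients of LIME are proportional to $\nabla P_t\bar f(\xi)$. The total gain over bandwidths therefore dominates the square of
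$$G_g(\xi)=\Big(\int_0^\infty|\nabla P_tg(\xi)|^2\,dt\Big)^{1/2},$$
where $g$ is a slightly smoothed version of $\bar f-\mathbb Ef$. We need to show that $g$ is rarely large where $G_g$ is small. Below, $\|\cdot\|$ is the $L^2$ norm.

**Theorem 5.1 (Local square function inequality).** *In both variants, for every $g\in L^2$ with mean zero and every $\varepsilon>0$,*
$$\mathbb E\big[g^2\,\mathbf 1_{G_g\le\varepsilon}\big]\le120\,p\,\varepsilon\,\|g\|\sqrt{\log\big(e+\|g\|^2/\varepsilon^2\big)}.$$

The dimension does not appear. The power of $\varepsilon$ is optimal, since $g=x_1^2-1$ has $G_g=|x_1|$ in Gaussian space.

**A weighted energy.** We follow $P_tg$ from large to small dyadic times. We track its energy under a weight that decreases as the square function accumulates. Integration by parts bounds each increment by two terms. The first is small because the weight decays where the accumulated gradient is large.

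**The gradient of the weight.** The second term involves the gradient of the weight and is the main difficulty. We build the weight from the first coordinate of a unit vector $Y/|Y|$, where $Y$ lists $\varepsilon$ and all the gradients seen so far. Convexity of the norm then gives a second integration by parts, after which the sum over scales converges. On cells, a one-sided gradient as in Talagrand (1993) replaces the chain rule.

**Concluding the proof.** By (2.1), rates below $\delta_0$ can be ignored. The total gain is then shared among $O(\log K)$ scales.

## 6 Conclusion and future directions

The linear trend that LIME looks for exists at most instances where there is something to explain, provided that the bandwidth is chosen for each instance. In the worst case, its strength is the inverse of the number of scales on which the model can vary. Dependent features are the main case left open. We also do not know whether the logarithm in Theorem 5.1 can be removed.

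---

# Supplementary material

Section 7 expresses LIME through a semigroup, and Section 8 proves Theorem 5.1. The positive results follow in Section 9 and the negative ones in Section 10. Section 11 collects technical lemmas and external results.

## 7 Setting

In the discretized variant, we view $\bar f$ as a function on $\{1,\dots,p\}^d$ with the uniform measure. Let $E_j$ average over coordinate $j$. Put $D_j=\mathrm{Id}-E_j$, $\nabla=(D_1,\dots,D_d)$ and $\mathcal L=\sum_jD_j$. In the continuous variant, $\nabla$ is the usual gradient and $\mathcal L=-\Delta+x\cdot\nabla$. In both cases $P_t=e^{-t\mathcal L}$, and operators act on vectors coordinatewise.

The following facts are standard (O'Donnell, 2014, Chapters 8 and 11). We have $\mathbb E[u\,\mathcal Lv]=\mathbb E[\nabla u\cdot\nabla v]$. Every $g\in L^2$ is an orthogonal sum $\sum_\lambda g_\lambda$ of eigenfunctions of $\mathcal L$ with eigenvalues $\lambda=0,1,2,\dots$, and $g_0$ is constant. The coordinates of $\nabla g_\lambda$ are eigenfunctions with eigenvalue $\lambda$ (discretized) or $\lambda-1$ (continuous). Hence
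$$\|\nabla P_tg\|^2=\sum_\lambda\lambda e^{-2t\lambda}\|g_\lambda\|^2,\qquad\|\mathcal L\nabla P_tg\|^2\le\sum_\lambda\lambda^3e^{-2t\lambda}\|g_\lambda\|^2.\tag{7.1}$$
In particular, $\|G_g\|^2=\|g\|^2/2$ when $g$ has mean zero.

**Lemma 7.1 (Gain and gradient).** *If $\rho=e^{-t}$, then $\mathbb E_Qf=P_t\bar f(\xi)$ and $S(\xi,\delta)\ge(\delta/\rho)\,|\nabla P_t\bar f(\xi)|^2$.*

*Proof.* In the discretized variant, $P_t=\prod_j(\rho\,\mathrm{Id}+\delta E_j)$, which gives the first claim. Let $P_t^{(j)}$ be this product without its $j$th factor, and let $u=P_t^{(j)}\bar f$. Independence of the $z_j$ gives
$$\beta_j=\mathbb E_Q[f\mid z_j=1]-\mathbb E_Q[f\mid z_j=0]=u-\frac{pE_ju-u}{p-1}=\frac p{p-1}P_t^{(j)}D_j\bar f,\tag{7.2}$$
all evaluated at $\xi$. Now $D_jP_t=\rho P_t^{(j)}D_j$. Also $\operatorname{Var}_Q(z_j)=\alpha\delta(p-1)/p$, where $\alpha=Q(z_j=1)\ge\rho$. Therefore
$$S=\frac{p}{p-1}\,\frac{\alpha\delta}{\rho^2}\,|\nabla P_t\bar f|^2\ge\frac\delta\rho|\nabla P_t\bar f|^2.$$

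In the continuous variant, the first claim is Mehler's formula. Differentiating the Gaussian density gives $\nabla P_tf=\rho\beta$. Thus $S=(1-\rho^2)\rho^{-2}|\nabla P_tf|^2$, and $(1-\rho^2)/\rho^2\ge\delta/\rho$. ∎

## 8 The square function inequality

In the discretized variant, define $\nabla^+_ju=u-\min_ju$, where $\min_j$ minimizes over the value of coordinate $j$. In the continuous variant, put $\nabla^+=\nabla$. In that variant, $\mathcal L$ is applied below only to polynomials. The other functions are locally Lipschitz and grow at most polynomially, as do their gradients, so integration by parts is valid.

**Lemma 8.1 (One-sided calculus).** *For $\varphi,\psi\ge0$ and real-valued $u,v$:*

*(a) $\mathbb E[\varphi\,\mathcal Lv]\le\mathbb E[|\nabla^+\varphi|\,|\nabla v|]$;*

*(b) $|\nabla^+(\varphi\psi)|\le\varphi|\nabla^+\psi|+\psi|\nabla^+\varphi|$ and $|\nabla^+(u_+)|\le|\nabla^+u|$;*

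*(c) $\|\nabla^+u\|^2\le p\|\nabla u\|^2$.*

*Proof.* The continuous case is immediate, so consider the discretized one.

(a) The function $\min_j\varphi$ does not depend on coordinate $j$, and $E_jD_jv=0$. Hence $\mathbb E[\varphi D_jv]=\mathbb E[(\nabla_j^+\varphi)D_jv]$. Sum over $j$ and apply Cauchy–Schwarz.

(b) Use $\min_j(\varphi\psi)\ge\min_j\varphi\cdot\min_j\psi$, and the fact that $y\mapsto y_+$ is nondecreasing and $1$-Lipschitz.

(c) Let a prime denote evaluation after redrawing coordinate $j$. The minimizing value is drawn with probability at least $1/p$. Hence $\mathbb E(\nabla_j^+u)^2\le p\,\mathbb E(u-u')_+^2=p\|D_ju\|^2$. ∎

The next lemma is a vector-valued inequality of Stroock–Varopoulos type.

**Lemma 8.2 (Gradient of the weight).** *Let $Y$ be a vector-valued function whose first coordinate is the constant $\varepsilon>0$. Put $N=|Y|$, $U=Y/N$ and $\varphi=\varepsilon/N$. Then*
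$$\mathbb E\big[N|\nabla^+\varphi|^2\big]\le p\,\mathbb E\langle U,\mathcal LY\rangle.$$

*Proof.* Note that $\varphi$ is the first coordinate of the unit vector $U$. In the continuous case, $\langle\partial_jU,U\rangle=0$, so
$$\mathbb E\langle U,\mathcal LY\rangle=\sum_j\mathbb E\langle\partial_jU,\partial_j(NU)\rangle=\sum_j\mathbb E\big[N|\partial_jU|^2\big]\ge\mathbb E\big[N|\nabla\varphi|^2\big].$$

In the discretized case, use primes as above. We have $\langle U-U',Y-Y'\rangle=\frac12(N+N')|U-U'|^2$. By exchangeability,
$$\mathbb E\langle U,D_jY\rangle=\tfrac14\mathbb E\big[(N+N')|U-U'|^2\big]\ge\tfrac12\mathbb E\big[(N+N')(\varphi-\varphi')_+^2\big].$$
Since $\varphi>\varphi'$ implies $N'>N$, the right side is at least $\mathbb E[N(\varphi-\varphi')_+^2]\ge p^{-1}\mathbb E[N(\nabla^+_j\varphi)^2]$. Sum over $j$. ∎

*Proof of Theorem 5.1.* Write $G=G_g$ and $\Lambda=\sqrt{\log(e+\|g\|^2/\varepsilon^2)}$. We prove
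$$\mathbb E\big[g^2(1+G^2/\varepsilon^2)^{-3/2}\big]\le40\,p\,\varepsilon\|g\|\Lambda.\tag{8.1}$$
This suffices, because $40\cdot2^{3/2}<120$. Since $|G_g-G_h|\le G_{g-h}$, inequality (8.1) passes to $L^2$ limits by Fatou's lemma. In the continuous case we may therefore assume that $g$ is a polynomial.

**Dyadic decomposition.** Fix $T>0$. Let $t_k=2^{-k}T$ and $u_k=P_{t_k}g$ for $k\ge0$. For $k\ge1$, put
$$v_k=t_k^{-1/2}\int_{t_k}^{2t_k}P_tg\,dt,\qquad V_k=\nabla v_k.$$
Then $u_k-u_{k-1}=\sqrt{t_k}\,\mathcal Lv_k$. By Cauchy–Schwarz, $\sum_k|V_k|^2\le G^2$ pointwise.

The function $t\mapsto\|\nabla P_tg\|$ is nonincreasing, so (7.1) gives
$$\sum_kt_k\|\nabla u_k\|^2\le2\int_0^\infty\|\nabla P_tg\|^2dt=\|g\|^2.\tag{8.2}$$
Cauchy–Schwarz and (7.1) also give
$$\sum_kt_k^2\|\mathcal LV_k\|^2\le\int_0^\infty t^2\|\mathcal L\nabla P_tg\|^2dt\le\tfrac14\|g\|^2.\tag{8.3}$$

Define
$$Y_k=(\varepsilon,V_1,\dots,V_k),\qquad N_k=|Y_k|,\qquad\varphi_k=\varepsilon/N_k,\qquad r_k=|V_k|/N_k\le1.$$
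Then $\varphi_0=1$, the sequence $\varphi_k$ is nonincreasing, and
$$\varphi_{k-1}^3-\varphi_k^3\ge\varphi_k(\varphi_{k-1}^2-\varphi_k^2)=\varphi_k\varphi_{k-1}^2r_k^2\ge\varphi_k^3r_k^2.\tag{8.4}$$

**One step.** Let $A_k=(u_k)_+$ and $\mathcal E_k=\mathbb E[\varphi_k^3A_k^2]$. Since $A_k(A_k-A_{k-1})\le A_k(u_k-u_{k-1})$, we have
$$A_k^2-A_{k-1}^2\le2\sqrt{t_k}\,A_k\mathcal Lv_k-(A_k-A_{k-1})^2.$$
Combining this with (8.4) and $r_k\le1$ yields
$$\begin{aligned}\varphi_k^3A_k^2-\varphi_{k-1}^3A_{k-1}^2&\le2\sqrt{t_k}\,\varphi_k^3A_k\mathcal Lv_k-\varphi_k^3r_k^2\big[(A_k-A_{k-1})^2+A_{k-1}^2\big]\\&\le2\sqrt{t_k}\,\varphi_k^3A_k\mathcal Lv_k-\tfrac12\varphi_k^3r_k^2A_k^2.\end{aligned}$$
By Lemma 8.1(a) and repeated use of (b),
$$\mathbb E[\varphi_k^3A_k\mathcal Lv_k]\le\mathbb E\Big[\big(\varphi_k^3|\nabla^+u_k|+3\varphi_k^2A_k|\nabla^+\varphi_k|\big)|V_k|\Big].$$
The inequality $6xy\le x^2/2+18y^2$ and the identity $\varphi_kN_k=\varepsilon$ give
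$$6\sqrt{t_k}\,\varphi_k^2A_k|\nabla^+\varphi_k||V_k|\le\tfrac12\varphi_k^3r_k^2A_k^2+18\,\varepsilon\,t_kN_k|\nabla^+\varphi_k|^2.$$
The terms in $r_k^2A_k^2$ cancel, leaving
$$\mathcal E_k-\mathcal E_{k-1}\le2\sqrt{t_k}\,\mathbb E\big[\varphi_k^3|V_k||\nabla^+u_k|\big]+18\,\varepsilon\,t_k\,\mathbb E\big[N_k|\nabla^+\varphi_k|^2\big].\tag{8.5}$$

**Control of the first term.** Since $|V_k|^2=N_k^2-N_{k-1}^2$,
$$\sum_k\varphi_k^6|V_k|^2\le\varepsilon^6\int_{\varepsilon^2}^\infty y^{-3}dy=\frac{\varepsilon^2}2.$$
By Cauchy–Schwarz, Lemma 8.1(c) and (8.2), the first terms in (8.5) sum to at most $\sqrt{2p}\,\varepsilon\|g\|$.

**Control of the second term.** Apply Lemma 8.2 to $Y_k$. Since $N_k\ge N_l$ for $l\le k$,
$$\mathbb E\big[N_k|\nabla^+\varphi_k|^2\big]\le p\sum_{l\le k}\mathbb E\frac{\langle V_l,\mathcal LV_l\rangle}{N_k}\le p\sum_{l\le k}\mathbb E\big[r_l|\mathcal LV_l|\big].$$
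Moreover $\sum_lr_l^2\le\log(1+G^2/\varepsilon^2)$, and the mean of the right side is at most $\Lambda^2$ by Jensen's inequality. Using $\sum_{k\ge l}t_k=2t_l$, Cauchy–Schwarz and (8.3), we get
$$\sum_kt_k\,\mathbb E\big[N_k|\nabla^+\varphi_k|^2\big]\le2p\sum_l\mathbb E\big[r_l\,t_l|\mathcal LV_l|\big]\le p\|g\|\Lambda.$$

**Conclusion.** Summing (8.5) gives $\mathcal E_k\le\|P_Tg\|^2+20p\varepsilon\|g\|\Lambda$ for all $k$. Also $\varphi_k^3\ge(1+G^2/\varepsilon^2)^{-3/2}$. Letting $k\to\infty$ and then $T\to\infty$, we obtain
$$\mathbb E\big[g_+^2(1+G^2/\varepsilon^2)^{-3/2}\big]\le20\,p\,\varepsilon\|g\|\Lambda.$$
Adding the same bound for $-g$ proves (8.1). ∎

## 9 Proof of the main result

*Proof of Theorem 3.1.* Define $t_*$ by $\delta_0=1-e^{-t_*}$, and let $g=P_{t_*}\bar f-\mathbb Ef$. Then $g$ has mean zero and $\|g\|\le1/2$. By (2.1) and Markov's inequality,
$$\mathbb P\big(|P_{t_*}\bar f-\bar f|>\gamma/2\big)\le2K\sqrt{\delta_0}/\gamma=\eta/2.$$

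Let $\varepsilon^2=c_0a^2/\log(1/a)$ with $c_0=10^{-7}$. Since $a\le1/8$, we have $e+1/(4\varepsilon^2)\le1/(c_0a^3)$, and so
$$\varepsilon\sqrt{\log\big(e+1/(4\varepsilon^2)\big)}\le a\sqrt{c_0\big(3+\log(1/c_0)\big)}\le a/480.$$
Theorem 5.1 now yields
$$\mathbb P\big(|g|\ge\gamma/2,\ G_g\le\varepsilon\big)\le\frac4{\gamma^2}\cdot60p\cdot\frac a{480}=\frac\eta2.$$
Outside these two events, $|\bar f(\xi)-\mathbb Ef|\ge\gamma$ implies $G_g(\xi)>\varepsilon$. Since $d\delta=\rho\,dt$, Lemma 7.1 then gives
$$\int_{\delta_0}^1S(\xi,\delta)\frac{d\delta}\delta\ge\int_{t_*}^\infty|\nabla P_t\bar f(\xi)|^2dt=G_g(\xi)^2>\varepsilon^2.\qquad∎$$

*Proof of Corollary 3.2.* In the discretized variant, $P_t=\prod_j(\mathrm{Id}-\delta D_j)$ is a product of $L^1$ contractions. Telescoping gives
$$\mathbb E|P_t\bar f-\bar f|\le\delta\sum_j\mathbb E|D_j\bar f|\le\delta I(f).\tag{9.1}$$
Clearly $I(f)\le d$. By Jensen's inequality, $I(f)\le\sum_j\mathbb E|f(x)-f(x^{(j)})|$. For a tree, the $j$th difference vanishes unless the path of $x$ tests feature $j$. So $I(f)\le D$ for trees, and by convexity for forests.

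For networks we use the rotation argument of Kane (2011). Let $X,X'$ be independent standard Gaussian vectors, and put $F(\phi)=f(X\cos\phi+X'\sin\phi)$ on $[0,2\pi]$. On an interval where the activation pattern of the earlier layers is fixed, each preactivation has the form $a_0+a_1\cos\phi+a_2\sin\phi$. It changes sign at most twice there. Each layer thus splits an interval into at most $2w+1$ parts, and the output has at most three monotone pieces on each final part. The total variation of $F$ is therefore at most $3(2w+1)^L$.

Let $\theta=\arccos\rho$, so that $\theta\le\pi\sqrt{\delta/2}$. The points at angles $\phi$ and $\phi+\theta$ have the joint law of $(\xi,x)$ with $x\sim Q_{\xi,\delta}$. Hence
$$\mathbb E|f(x)-f(\xi)|=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}|F(\phi+\theta)-F(\phi)|\,d\phi\le\frac{3\theta(2w+1)^L}{2\pi}\le2(2w+1)^L\sqrt\delta.\qquad∎$$

*Proof of Proposition 4.1.* For each sampled rate, let $\mathbf c$ be the vector with coordinates $\mathbb E_Q[(f-\frac12)\chi_j]$, $0\le j\le d$. Let $\mathbf c_*$ omit the intercept, so that $S=|\mathbf c_*|^2$. Put $\zeta=\sqrt{s/128}$. We discard four events, each of probability at most $\eta$.

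1. The conclusion of Theorem 3.1 fails.
2. Inequality (3.1) holds, but no sampled rate has $S\ge s/2=(8\zeta)^2$. Since $S\le1/4$, each draw succeeds with probability at least $2s$, and $e^{-2sm}\le\eta$.
3. Some rate has $|\hat{\mathbf c}-\mathbf c|>\zeta$. Here we use $\mathbb E|\hat{\mathbf c}-\mathbf c|^2\le(d+1)/(4n)$, Markov's inequality and a union bound.
4. In the discretized variant, some rate has $|\mathbf c_*|_1>mI(f)/\eta$. Here we use $\mathbb E_\xi|\mathbf c_*|_1\le\frac12\sum_j\mathbb E|\beta_j|\le I(f)$, which follows from (7.2).

Suppose that none of these occurs and that $|\bar f(\xi)-\mathbb Ef|\ge\gamma$. The selected rate then has $|\mathbf c_*|\ge6\zeta$.

Let $\mathbf c^{(k)}$ retain the intercept and the $k$ largest other coordinates of $\mathbf c$, and define $\hat{\mathbf c}^{(k)}$ likewise. Either $k\ge d$, or $|\mathbf c-\mathbf c^{(k)}|\le|\mathbf c_*|_1/\sqrt k\le\zeta$. In both cases $|\hat{\mathbf c}-\hat{\mathbf c}^{(k)}|\le|\hat{\mathbf c}-\mathbf c^{(k)}|\le2\zeta$, so $|\hat{\mathbf c}^{(k)}-\mathbf c|\le3\zeta$. By orthonormality, the gain of the output is
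$$|\mathbf c_*|^2-|\hat{\mathbf c}^{(k)}-\mathbf c|^2\ge27\zeta^2\ge s/5.\qquad∎$$

## 10 Proofs of the negative results

Under a product distribution, centered functions of different coordinates are orthogonal. The largest gain of an additive surrogate is therefore
$$\sum_j\operatorname{Var}_Q\big(\mathbb E_Q[f\mid x_j]\big).\tag{10.1}$$
This also bounds the gain of LIME.

### 10.1 Proof of Theorem 3.3

We spread the variation of the model evenly over $n$ scales, in the spirit of Zygmund (1945) and Kahane (1969). Let $\tau(y)=1-4\operatorname{dist}(y,\mathbb Z)$. Define the Takagi-type sum $W_n$ and its clipped version $h_n$ by
$$W_n(y)=\sum_{i=0}^{n-1}\tau(2^iy),\qquad h_n=\frac12+\operatorname{clip}\Big(\frac{W_n}{\eta\sqrt n},-\frac12,\frac12\Big).$$
A shift by $2^k$ leaves the terms with $i+k\ge0$ unchanged. It changes each other term by at most $4\cdot2^{i+k}$. Thus
$$\sup_y|h_n(y+2^k)-h_n(y)|\le\varepsilon_n:=\frac4{\eta\sqrt n}\qquad\text{for all }k\in\mathbb Z.\tag{10.2}$$

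Let $y$ be uniform on $[0,1]$. The function $\tau$ has only odd harmonics, so the terms of $W_n(y)$ are orthogonal, each with variance $1/3$. By Kac's theorem, $W_n(y)/\sqrt n$ converges in law to $\mathcal N(0,1/3)$. This convergence implies
$$\mathbb Eh_n(y)\to\tfrac12,\qquad\limsup_n\mathbb P\big(h_n(y)\notin\{0,1\}\big)\le0.7\eta.\tag{10.3}$$

**Part 1.** Let $M(x)$ count the features of $x$ that lie in the first bin. Put $n=\lfloor\frac14\log_2d\rfloor$ and $f(x)=h_n(M(x)/2^n)$. This is a tree of depth $d$, constant on cells.

Under the data distribution, $M$ is binomial. The probabilities of any two residues modulo $2^n$ differ by at most $\|\Delta P\|_1\le C\sqrt{p/d}$, in the notation of Lemma 11.2. So $M\bmod2^n$ is within $o(1)$ of uniform in total variation. Rounding $y$ down to a multiple of $2^{-n}$ changes $W_n(y)$ by at most $4$. Hence $W_n(M/2^n)/\sqrt n$ has the same Gaussian limit, and $f$ is decisive for large $d$.

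Now let $Q$ be any product distribution. Let $q_j$ be the probability that feature $j$ lies in the first bin, and put $v=\max(1,\sum_jq_j(1-q_j))$. Let $M_j$ be the count without feature $j$. The function $h(y)=h_n(\lfloor y\rfloor/2^n)$ also satisfies (10.2), and (10.1) equals
$$\sum_jq_j(1-q_j)\big(\mathbb E_Q[h(M_j+1)-h(M_j)]\big)^2.$$
Let $\omega$ be the piecewise linear density with $\omega(i+1)=Q(M_j=i)$ at the integers. The expectation above equals $-\int h\omega'$. By Lemma 11.2, $\mathrm{TV}(\omega')\le C/v$. Apply Lemma 11.1 with a power of two $\ell\in(\sqrt v/2,\sqrt v]$. It bounds the absolute value of the expectation by $C\varepsilon_n/\sqrt v$. The gain is therefore at most $C\varepsilon_n^2\le C/(\eta^2\log d)$.

**Part 2.** Put $b=\lfloor\log_2(w-5)\rfloor$ and $n=\lfloor((L-1)b-1)/2\rfloor$. Then $n\ge cL\log w$ when $L\log w$ is large. Define
$$B(y)=\operatorname{clip}\big(1-2^{-n}|y|,0,\tfrac12\big),\qquad h=\frac12+\operatorname{clip}\Big(\frac{W_n}{\eta\sqrt n},-B,B\Big),\qquad f(x)=h(x_1).$$
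We have $h=h_n$ on $[-2^{n-1},2^{n-1}]$. The fractional part of a standard Gaussian has density $1+2\sum_{i\ge1}e^{-2\pi^2i^2}\cos(2\pi iy)$, which lies in $[0.99,1.01]$. By (10.3), $f$ is decisive for large $n$.

Shifts by $2^k\le1$ change $h$ by at most $\varepsilon_n+2^{-n}$. Let $Q$ be Gaussian, and let $x_1$ have density $\omega$ and variance $\sigma^2\in(0,1]$ under $Q$. (If $\sigma=0$, no surrogate has positive gain.) The residual of $x$ after regression on $x_1$ is independent of $x_1$. So the best affine surrogate depends only on $x_1$, and its gain is $\sigma^2(\int h\omega')^2$. Since $\mathrm{TV}(\omega')\le2/\sigma^2$, Lemma 11.1 with $\ell\in(\sigma/2,\sigma]$ bounds this gain by
$$C(\varepsilon_n+2^{-n})^2\le\frac C{\eta^2L\log w}.$$

It remains to compute $h$ with a network. We iterate the tent map, as in Telgarsky (2016). For $|x_1|\le2^n$, put $y_0=-2^{-n}x_1$ and $y_{k+1}=2|y_k|-1$. We have $y_0=\tau(2^{-n-2}x_1+\frac14)$ and $\tau(2y)=2|\tau(y)|-1$. Hence $y_k=\tau(2^{k-n-2}x_1)$ for $k\ge2$, and
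$$W_n(x_1)=\sum_{k=n+2}^{2n+1}y_k.$$
The values $y_{k+1},\dots,y_{k+b}$ are affine combinations of the $2^b$ units $(y_k+1-i2^{1-b})_+$, $0\le i<2^b$. One more unit per layer carries the running sum, shifted to be nonnegative. At most four more compute or carry $B$. So $L-1$ layers of width $w$ produce $A=W_n/(\eta\sqrt n)$ and $B$. A last layer gives
$$h=\tfrac12-B_++(A+B)_+-(A-B)_+.$$
For $|x_1|>2^n$ we have $B=0$, so the output is $1/2$ whatever value is computed for $A$. ∎

### 10.2 Proof of Proposition 4.2

Write $m=2^r$, $b=\lfloor d^{1/(2m+2)}\rfloor$ and $n_k=b^{2k}$. Let the signs of the first $r$ features encode an index $\kappa(x)\in\{1,\dots,m\}$. For large $d$, the remaining features contain disjoint blocks $J_1,\dots,J_m$ of sizes $n_1,\dots,n_m$. Set
$$f(x)=\frac12+\frac12\prod_{j\in J_{\kappa(x)}}\operatorname{sign}(x_j).$$
Under $Q_{\xi,\delta}$, the signs of $\xi$ are flipped independently with probability $\delta/2$. The two values of $\mathbb E_Q[f\mid x_j]$ differ by at most $\rho^{n_1}$ if $j\le r$, and by $Q(\kappa=k)\rho^{n_k-1}$ if $j\in J_k$. By (10.1),
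$$S\le r\delta e^{-\delta n_1}+\sum_kQ(\kappa=k)^2\,\delta n_ke^{-\delta n_k}.$$
The first term is at most $r/b^2$. For $k\ne\kappa(\xi)$ we have $Q(\kappa=k)\le\delta$, so the $k$th summand is at most $1/n_k\le b^{-2}$.

The remaining summand is at most $\min(\delta n_k,1/(\delta n_k))$ with $k=\kappa(\xi)$. This is at most $1/b$ unless $\delta n_k\in(1/b,b)$, which holds for at most one index $k$. Since $\kappa(\xi)$ is uniform, $S\le1/b+(r+m)/b^2$ with probability at least $1-1/m$. For large $d$, this gives the claim. ∎

### 10.3 Proof of Proposition 4.3

Let $q$ be the upper quartile of the standard Gaussian. Put $n=d-2$ and $a=n^{-1/4}$. Let $A(x)$ be the fraction of the indices $j\ge3$ with $|x_j|<q$. Define
$$\psi(x)=\operatorname{clip}\Big(2-\frac{A(x)-1/2}a,0,1\Big),\qquad f(x)=\frac12+\frac12\operatorname{sign}(x_1)\operatorname{sign}(x_2)\,\psi(x).$$
By Hoeffding's inequality, $\psi=1$ with probability at least $1-e^{-2\sqrt n}$ under the data distribution. For large $d$, the model is thus decisive and $I(f)\le2+2ne^{-2\sqrt n}\le3$. By (9.1), its roughness is at most $3$.

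Euclidean weights give $Q=\mathcal N(\lambda\xi,(1-\lambda)\mathrm I_d)$ with $\lambda=1/(1+\nu^2)$. Changing a feature $j\ge3$ changes $f$ by at most $1/(2an)$. These features therefore contribute at most $n^{-1/2}$ in total to (10.1). The first feature contributes
$$\tfrac14\operatorname{Var}_Q(\operatorname{sign}x_1)\,(\mathbb E_Q\operatorname{sign}x_2)^2\,(\mathbb E_Q\psi)^2,\tag{10.4}$$
and the second is symmetric.

For a suitable $R=R(\eta)$ and large $d$, the following two conditions hold with probability at least $1-\eta$. First, $1/R\le|\xi_1|,|\xi_2|\le R$. Second, the empirical distribution function of $\xi_3,\dots,\xi_d$ is uniformly within $a$ of the Gaussian one, by the Dvoretzky–Kiefer–Wolfowitz inequality. Fix such a $\xi$.

With $Z$ standard Gaussian, the function $y\mapsto\mathbb P(|\lambda y+\sqrt{1-\lambda}\,Z|<q)$ is unimodal, so its total variation is at most $2$. Hence, for all $\lambda$ simultaneously,
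$$\mathbb E_QA\ge\mathbb P\big(\sqrt{1-\lambda(1-\lambda)}\,|Z|<q\big)-2a\ge\tfrac12+c\lambda(1-\lambda)-2a.$$
At least one of the following three cases occurs.

- **$c\lambda(1-\lambda)\ge5a$.** Hoeffding's inequality gives $\mathbb E_Q\psi\le Q(A<\frac12+2a)\le e^{-2\sqrt n}$.
- **$\lambda\le Ca$.** Then $(\mathbb E_Q\operatorname{sign}x_2)^2\le CR^2a^2$.
- **$1-\lambda\le Ca$.** A Gaussian tail bound gives $\operatorname{Var}_Q(\operatorname{sign}x_1)\le4\exp(-c/(R^2a))$.

In each case, (10.4) is at most $C(\eta)/\sqrt n$. ∎

## 11 Technical lemmas

### 11.1 Smoothing estimates

We write $\mathrm{TV}$ for the total variation of a function.

**Lemma 11.1 (Small dyadic increments).** *Let $\ell$ be an integer power of two. Let $h$ be bounded and measurable, with $|h(\cdot+r)-h|\le\varepsilon$ for $r=\ell,\ell/2,\ell/4,\dots$ Let $\omega$ be an absolutely continuous probability density whose derivative is integrable and of bounded variation. Then*
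$$\Big|\int h\omega'\Big|\le\frac\varepsilon\ell+\frac{\varepsilon\ell}4\,\mathrm{TV}(\omega').$$

*Proof.* Let $T_r$ be the centered moving average over intervals of length $r$, applied twice. The function $T_\ell h$ is $(\varepsilon/\ell)$-Lipschitz, so $|\int(T_\ell h)\omega'|\le\varepsilon/\ell$.

Put $g_r=T_r(h(\cdot+r)-h)$, so that $|g_r|\le\varepsilon$. The identity $T_{2r}h=\frac14T_r\big(h(\cdot+r)+2h+h(\cdot-r)\big)$ gives $T_{2r}h-T_rh=\frac14(g_r-g_r(\cdot-r))$. Consequently,
$$\Big|\int(T_{2r}h-T_rh)\,\omega'\Big|\le\frac\varepsilon4\int|\omega'-\omega'(\cdot+r)|\le\frac{\varepsilon r}4\,\mathrm{TV}(\omega').$$
Sum over $r=\ell/2,\ell/4,\dots$, and use that $T_rh\to h$ boundedly almost everywhere. ∎

**Lemma 11.2 (Sums of Bernoulli variables).** *Let $P$ be the mass function of a sum of independent Bernoulli variables with total variance $v$, and let $\Delta P(i)=P(i+1)-P(i)$. Then*
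$$\|\Delta P\|_1\le\frac C{\sqrt{\max(1,v)}},\qquad\|\Delta^2P\|_1\le\frac C{\max(1,v)}.$$

*Proof.* The case $v\le1$ is trivial. The sequence $P$ is log-concave, hence unimodal. Fourier inversion therefore gives
$$\|\Delta P\|_1=2\max P\le\frac1\pi\int_{-\pi}^\pi e^{-2v\sin^2(\theta/2)}d\theta\le\frac C{\sqrt v}.$$
For $v\ge1$, split the variables into two groups of variance at least $v/4$ each, with mass functions $P_1$ and $P_2$. Then $\Delta^2P=\Delta P_1*\Delta P_2$, and the second bound follows from the first. ∎

### 11.2 External results

**Kac's theorem (Kac, 1946).** Let $\tau$ be Lipschitz and $1$-periodic with mean zero, and let $y$ be uniform on $[0,1]$. If the variance of $n^{-1/2}\sum_{i<n}\tau(2^iy)$ tends to $\sigma^2>0$, then this sum converges in law to $\mathcal N(0,\sigma^2)$.

**Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).** The uniform distance between a distribution function and its empirical version from $n$ independent draws exceeds $a$ with probability at most $2e^{-2na^2}$.

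**Hoeffding's inequality.** An average of $n$ independent $[0,1]$-valued variables exceeds its mean by $a$ or more with probability at most $e^{-2na^2}$. The same bound holds for deviations below the mean.
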